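# One Doubled Cell: A Short Proof of Variance Reduction for Arithmetic Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Arithmetic sampling decodes a language model at evenly spaced, randomly shifted points of the unit interval. Its main variance guarantee, due to Vilnis et al. (2023), says that $N+1$ such samples improve on $N+1$ independent ones for every step function whose step widths are multiples of $1/N$. The original proof computes pairwise covariances and then the spectrum of a matrix. We give a four-sentence proof that needs neither: the sum of all the samples is distributed as a constant plus a single sample. The variance therefore falls by a factor of exactly $N+1$.

## 1. Introduction

Expected rewards under a language model are usually estimated by averaging over independent generations. *Arithmetic sampling* (Vilnis et al., 2023) instead lays the possible sequences out along the unit interval and reads them off at the points of a randomly shifted lattice. Each sample still follows the model, so the average is unbiased by linearity of expectation.

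The variance is harder to control, because all the samples depend on one random shift. Proposition 8 of Vilnis et al. shows that this dependence helps when $N+1$ samples are used on a step function whose widths are multiples of $1/N$. It is the one result of their paper with a long proof, and we take it as the main theorem.

That proof, in their Appendix B, expands the variance over pairs of lattice points and pairs of intervals. It counts the pairs of each type in three configurations, evaluates two covariance sums, arranges the results in an $N\times N$ matrix, and finds the eigenvalues.

We replace all of these steps by writing down the value of the estimator. The argument (Proposition 2) uses only the pigeonhole principle and a rotation of the circle, and it gives the exact variance. For completeness we also reprove unbiasedness and consistency, and we treat a second spacing convention that appears in the original paper but is not covered by its variance proof. The main argument depends on neither addition.

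## 2. Related Work

Three lines of work are relevant: arithmetic sampling, systematic resampling, and lattice rules.

The closest work is Vilnis et al. (2023), whose proof is the only one of this statement that we know of. Their case analysis already observes that the extra lattice point falls in a given interval of width $1/N$ with probability $1/N$. They use this to weight their counts of pairs, and our contribution is to see that it finishes the proof by itself. The exact variance is not stated there, although it can be recovered from their matrix. Amballa et al. (2024) apply the sampler to reasoning and translation. Li et al. (2026) apply it to test-time scaling and reinforcement learning, and analyze pass@$k$.

The same sampling scheme is known as systematic sampling in surveys (Madow, 1949) and as systematic resampling in particle filters (Kitagawa, 1996; Carpenter et al., 1999). It is standard there that the number of points in an interval is its expected number rounded up or down. Splitting an estimator into a fixed part and a random remainder, as we do, is the idea behind residual resampling (Liu & Chen, 1998; Douc et al., 2005, Section 3.2). In that language, we show that the present case has a single residual draw. Douc et al. also show that systematic resampling can be worse than independent sampling in general.

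Randomly shifted lattice rules go back to Cranley & Patterson (1976). Their variance is commonly studied through Fourier coefficients (L'Ecuyer & Lemieux, 2000), and L'Ecuyer et al. (2010) study their error directly as a function of the shift. Our proofs do not invoke any result cited in this section.

## 3. Background

### 3.1. Arithmetic Coding

Let $X$ be a random sequence of length $L$ over a finite ordered vocabulary, with law $P$. Shorter sequences are padded. Assign $[0,1)$ to the empty prefix. Then recursively divide the interval of each prefix among its one-token extensions, in vocabulary order and in proportion to their conditional probabilities.

By the chain rule, each sequence $x$ receives a half-open interval $I_x$ of length $P(x)$, and these intervals partition $[0,1)$. A *code* $c\in I_x$ is decoded as $x$. A real-valued reward $s$ on sequences thus becomes the step function

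$$
f(c)=\sum_x s(x)\,\mathbf 1_{I_x}(c). \tag{1}
$$

### 3.2. Randomized Quasi-Monte Carlo

We view $[0,1)$ as a circle and let $b$ be uniform on it. For a step function $f$, write $\sigma^2=\operatorname{Var}[f(b)]$. The naive Monte Carlo estimator averages $f$ over $n$ independent uniform codes and has variance $\sigma^2/n$.

**Definition 1** (Arithmetic sampling). The arithmetic sampling estimator with $n$ samples, and its *punctured* variant, are

$$
\hat\mu_n=\frac1n\sum_{i=1}^{n} f\Big(b+\frac in \bmod 1\Big),
\qquad
\tilde\mu_n=\frac1n\sum_{i=1}^{n} f\Big(b+\frac i{n+1} \bmod 1\Big).
$$

Every code here is uniformly distributed, so the values of $f$ at its finitely many breakpoints do not matter. We take all steps to be closed on the left and open on the right.

**Remark.** The variance analysis of Vilnis et al. (Propositions 7 and 8, Appendix B) counts the points of a full lattice, as in $\hat\mu_n$. Their Definition 3, read literally, gives $\tilde\mu_n$, which omits one point from a lattice of size $n+1$. We prove the theorem under both readings.

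## 4. Method

Each result below comes from counting how many codes land in each step of $f$.

### 4.1. Sampling consistency and bias

We first record the basic guarantee, Proposition 3 of Vilnis et al.

**Proposition 1.** *For $f$ as in (1), both $\hat\mu_n$ and $\tilde\mu_n$ have expectation $\mathbb E[s(X)]$, and both converge to it as $n\to\infty$, uniformly in $b$.*

Appendix B gives the proof.

### 4.2. Variance of estimator

Suppose that every step of $f$ has a width that is a multiple of $1/N$. The steps tile $[0,1)$, so their endpoints are multiples of $1/N$ too. Hence $f$ takes a constant value $a_k$ on each *cell* $[k/N,(k+1)/N)$, for $k=0,\dots,N-1$, and $\sigma^2$ is the variance of $a_k$ for a uniformly random $k$.

**Proposition 2** (Main theorem). *Let $f$ be a step function whose step widths are multiples of $1/N$. Then*

$$
\operatorname{Var}[\hat\mu_{N+1}]=\frac{\sigma^2}{(N+1)^2}.
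$$

*This is at most the naive Monte Carlo variance $\sigma^2/(N+1)$, and strictly less unless $f$ is constant.*

*Proof.* The $N+1$ codes are spaced $1/(N+1)<1/N$ apart around the circle, so each of the $N$ cells contains at least one. Hence exactly one cell $J$ contains two codes and all the others contain one, which gives

$$
(N+1)\,\hat\mu_{N+1}=(a_0+\dots+a_{N-1})+a_J. \tag{2}
$$

Rotating $b$ by $1/N$ preserves its distribution and turns $J$ into $J+1 \bmod N$, so $J$ is uniform. The right side of (2) therefore has variance $\operatorname{Var}[a_J]=\sigma^2$. $\square$

**Example.** Let $N=2$ and let $f$ be the indicator of $[0,1/2)$. Three evenly spaced codes put either one or two points in this interval, with equal probability. The estimate is $1/3$ or $2/3$ and has variance $1/36$. Three independent codes give variance $1/12$.

**Remark.** The spacing was used only to ensure that no cell is empty. The proof therefore holds for a uniform rotation of any $N+1$ points whose gaps around the circle are at most $1/N$. This includes the points $b+i/N \bmod 1$ for $i=0,\dots,N$, which is how the codes are printed in Appendix B of Vilnis et al.

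The punctured lattice can leave a cell empty. Neither (2) nor the three configurations of the original proof allow for this, but the conclusion still holds.

**Proposition 3** (Punctured lattice). *For $f$ as in Proposition 2,*

$$
\operatorname{Var}[\tilde\mu_{N+1}]\le\Big(1+\frac{4N}{N+2}\Big)\frac{\sigma^2}{(N+1)^2}.
$$

*Moreover, for every $N$, $\operatorname{Var}[\tilde\mu_{N+1}]<\sigma^2/(N+1)$ unless $f$ is constant.*

The proof, in Appendix A, restores the omitted point and repeats the count.

## 5. Conclusion and Future Work

With $N+1$ codes and $N$ cells, the only randomness in the estimator is the choice of the doubled cell. This gives the variance theorem of Vilnis et al. together with its exact constant.

Any extension to other sample sizes will need further hypotheses, as an alternating example in the style of Douc et al. (2005) shows. Take $N=8$, $a_k=(-1)^k$, and twelve codes. Both $f$ and the lattice have period $1/4$, so $12\hat\mu_{12}$ is four times a sum of three signs. Since the mean is zero, $\operatorname{Var}[\hat\mu_{12}]\ge 1/9$, which exceeds the Monte Carlo variance $1/12$. It would be useful to know which vocabulary orderings prevent such alignment for practical rewards.

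## Appendix

### A. Variance for the punctured lattice

*Proof of Proposition 3.* Subtracting a constant from $f$, we may assume $\sum_k a_k=0$. Let $c_i=b+i/(N+2)\bmod 1$ for $i=0,\dots,N+1$, and put $T=\sum_i f(c_i)$. Then $(N+1)\tilde\mu_{N+1}=T-f(c_0)$, which has mean zero.

Every cell contains one of the $N+2$ codes. Set one code aside from each cell, and let $J,K$ be the cells of the two that remain, ordered by an independent fair coin. Then $T=a_J+a_K$, and rotation by $1/N$ shows that $J$ and $K$ are each uniform. So

$$
\mathbb E[T^2]\le 2\,\mathbb E[a_J^2]+2\,\mathbb E[a_K^2]=4\sigma^2 .
$$

Rotation by $1/(N+2)$ fixes $T$ and permutes the codes cyclically. The $N+2$ numbers $\mathbb E[Tf(c_i)]$ are therefore equal, and they sum to $\mathbb E[T^2]$. Hence

$$
\begin{aligned}
(N+1)^2\operatorname{Var}[\tilde\mu_{N+1}]
&=\mathbb E[T^2]-2\,\mathbb E[Tf(c_0)]+\sigma^2\\
&=\sigma^2+\frac{N}{N+2}\,\mathbb E[T^2],
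\end{aligned}
$$

which gives the stated bound.

Now let $f$ be nonconstant, so that $\sigma^2>0$ and $N\ge2$. The last expression is less than $(N+1)\sigma^2$ whenever $\mathbb E[T^2]<(N+2)\sigma^2$. For $N\ge3$ this follows from $\mathbb E[T^2]\le4\sigma^2$. For $N=2$ each cell contains exactly two of the four codes, so $T=0$. $\square$

### B. Bias and consistency

*Proof of Proposition 1.* Unbiasedness follows as in Vilnis et al.: each code is uniform, so each summand has expectation $\sum_x s(x)P(x)=\mathbb E[s(X)]$.

For convergence, note that a half-open interval of length $p$ contains $\lfloor mp\rfloor$ or $\lceil mp\rceil$ points of any shifted lattice of size $m$. For $\hat\mu_n$, the number of codes in the interval is thus within $1$ of $np$. For $\tilde\mu_n$, it is within $1$ of $np+(p-\varepsilon)$, where $\varepsilon\in\{0,1\}$ records whether the interval contains the omitted point. In both cases the number of codes in $I_x$ is within $2$ of $nP(x)$. For every $b$, either estimator therefore differs from $\mathbb E[s(X)]$ by at most $\frac2n\sum_x|s(x)|$. The sum is finite, so this tends to zero. $\square$
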